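# The exponent of overfitting in stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block model with too many communities gains likelihood by fitting noise. The corrected Bayesian information criterion (CBIC) of Hu, Qin, Yan and Zhao offsets this gain by charging $\lambda n\log q$ for $q$ communities on $n$ nodes. We ask what remains after the leading terms cancel, and how many communities are selected as a result. When the fitted communities are not too small, we show that the maximized log-likelihood ratio is
$$n\{\log q-H(\pi)-q^{-(3-2\sqrt2)+o(1)}\},$$
where $H(\pi)$ is the entropy of the true community proportions. In a dense network, the default choice $\lambda=1$ is therefore consistent when these proportions are within Kullback–Leibler divergence about $n^{-(7-4\sqrt2)/17}$ of uniform. Beyond this threshold it selects $n^{(5+2\sqrt2)/17+o(1)}$ communities. We also treat sparse networks and unrestricted assignments.

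**KEY WORDS:** Error exponent; likelihood ratio; model selection; second moment method; stochastic block model.

## 1 Introduction

A community detection method returns a partition of any network it is given. Among the exponentially many ways of grouping the nodes, some match the random fluctuations of the edges very well. A rule for choosing the number of communities must discount this spurious fit, so it is important to know its size.

The usual setting is the stochastic block model (SBM) of Holland et al. (1983). Let $A$ be the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$. Given an assignment $z\in[q]^n$ and a symmetric matrix $\theta\in[0,1]^{q\times q}$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\theta_{z_iz_j}$. We write $f(A|\theta,z)$ for the likelihood. The true model has $k$ communities and parameters $(\theta^*,z^*)$.

Methods for estimating $k$ include sequential tests (Lei, 2016), cross-validation (Chen and Lei, 2018) and penalized likelihood. For the marginal likelihood, in which $z$ is summed out, Wang and Bickel (2017) used a penalty of order $q^2n\log n$. Order $q^3\log n$ is now known to suffice for its integrated, normalized and maximized versions (Cerqueira and Leonardi, 2020; Cerqueira and Baptistão, 2026; Cerqueira et al., 2026).

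Hu et al. (2020) maximize over $z$ instead. Their CBIC uses the penalty
$$\lambda n\log q+\frac{q(q+1)}2\log n,\tag{1.1}$$
with $\lambda=1$ as the default. They bound the overfitted log-likelihood ratio by $\alpha n\log q$ plus smaller terms, with $\alpha$ undetermined. Their consistency statement for $\lambda=1$ assumes that $\alpha<1-\log k/\log q$. The charge $n\log q$ corresponds to the first moment bound of Banks et al. (2016); see Papamichalis and Ruane (2026). Optimal cuts with a fixed number of parts have spin glass formulas (Dembo et al., 2017; Sen, 2018). To our knowledge, no earlier result determines how closely the likelihood approaches the first moment bound as $q$ grows.

We show that the shortfall per node is a power of $q$ with exponent
$$\gamma=3-2\sqrt2=0.1715\ldots,$$
whatever the true parameters are. At $\lambda=1$ the leading term of the likelihood cancels against (1.1), and this shortfall decides which model is selected. Our bounds are uniform for $q$ up to nearly the square root of the average degree, which allows us to find the growth exponent of the selected number of communities.

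Section 2 defines the shortfall and explains the value of $\gamma$. Section 3 gives the asymptotics of the log-likelihood ratio, and Section 4 applies them to the CBIC. Section 5 removes the restriction on the fitted community sizes. Section 6 is a discussion, and the proofs are in the Appendix.

## 2 The likelihood deficit

Let $n_u(z)$ be the number of nodes with label $u$. For a constant $\tau\ge0$, put
$$Z_q=\{z\in[q]^n:\ n_u(z)\ge\tau n/q\ \text{ for all }u\},$$
$$L_{k,q}=\max_{z\in Z_q}\sup_\theta\log f(A|\theta,z)-\log f(A|\theta^*,z^*).$$
The CBIC estimator $\hat k$ maximizes $L_{k,q}$ minus (1.1) over $1\le q\le n$. The original criterion has $\tau=0$. Taking $\tau>0$ imposes on the fitted assignment the kind of size condition that Hu et al. (2020) impose on the true one.

Let $\pi_a=n_a(z^*)/n$ and $H(\pi)=-\sum_a\pi_a\log\pi_a$. Define the *imbalance* $D_n=\log k-H(\pi)$ and the *deficit*
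$$\Delta_q=\log q-H(\pi)-L_{k,q}/n.$$
With $N_q=q(q+1)/2$, we then have
$$\hat k=\arg\min_q\{(\lambda-1)\log q+J(q)\},\qquad J(q)=\Delta_q+N_q\frac{\log n}n.\tag{2.1}$$

The following heuristic, which is not used in the proofs, explains the exponent. There are about $e^{n(\log q-H(\pi))}$ ways to refine $z^*$ into $q$ classes, so a first moment count suggests $\Delta_q=0$. However, a maximizer must also place every node in its best class.

A total gain near $n\log q$ gives each node a standardized score with mean $2\sqrt{\log q}$ for its own class. The best competing class scores about $\sqrt{2\log q}$. A node therefore prefers another class with probability about
$$\exp\{-\tfrac12(2-\sqrt2)^2\log q\}=q^{-\gamma}.$$
Requiring that no node does so reduces the count by a factor $\exp(-nq^{-\gamma})$. The same calculation gives the error exponent of orthogonal signals at half of channel capacity (Gallager, 1968).

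## 3 Asymptotics of the log-likelihood ratio

We work under the following conditions.

(A1) The number $k\ge1$ is fixed, $\min_a\pi_a\ge C_1/k$ for a constant $C_1>0$, and $0\le\tau\le C_1/3$.

(A2) The rows of $\theta^*$ are distinct.

(A3) $\theta^*=\rho_n\tilde\theta^*$, where $\tilde\theta^*$ is fixed with entries in $(0,1)$, $\rho_n\le1$ and $n\rho_n/\log n\to\infty$.

The network is dense if $\rho_n\equiv1$. We abbreviate "with probability tending to one" to w.h.p. Positive constants $c,C$ may change between occurrences. They depend only on $k,C_1,\tau,\tilde\theta^*$ and, where it appears, $\epsilon$.

### 3.1 $q<k$

The first two propositions are simple forms of known results (Bickel and Chen, 2009; Hu et al., 2020; Cerqueira et al., 2026). We include their short proofs.

**Proposition 1.** *Suppose that (A1)–(A3) hold. Then w.h.p. $L_{k,q}\le-cn^2\rho_n$ for all $q<k$.*

### 3.2 $q=k$

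**Proposition 2.** *Suppose that (A1)–(A3) hold. Then w.h.p. $0\le L_{k,k}\le C\log n$, and hence $J(k)=D_n+O(\log n/n)$.*

### 3.3 $q>k$

We start with the first moment bound. It is a conditional version of the universal coding bound used by Cerqueira and Leonardi (2020).

**Proposition 3.** *Suppose that (A1)–(A3) hold. Then w.h.p., for all $q\le n$,*
$$L_{k,q}\le n\log q-nH(\pi)+N_q\log(3n/q)+C\log n.$$
*Equivalently, $nJ(q)\ge N_q\log(q/3)-C\log n$.*

The next two theorems are the main results. In both, $q_n$ is any sequence with $q_n^2\log q_n=o(n\rho_n)$.

**Theorem 1.** *Suppose that (A1)–(A3) hold, and let $\epsilon>0$. Then w.h.p., for all $k<q\le q_n$,*
$$\Delta_q\le Cq^{-\gamma+\epsilon}.$$

**Theorem 2.** *Suppose that (A1)–(A3) hold with $\tau>0$, and let $\epsilon>0$. Then w.h.p., for all $k<q\le q_n$,*
$$\Delta_q\ge cq^{-\gamma-\epsilon}-Cq^2\frac{\log n}n.$$

Thus, for $\tau>0$ and $q\to\infty$ with $q\le\min\{q_n,n^{0.46}\}$,
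$$L_{k,q}=n\{\log q-H(\pi)-q^{-(3-2\sqrt2)+o_p(1)}\}.$$
Theorem 1 also shows that the assumption $\alpha<1-\log k/\log q$ of Hu et al. (2020) fails for every large fixed $q$ whenever $\liminf D_n>0$.

## 4 The number of communities selected by the CBIC

For $\lambda=1$, (2.1) balances $q^{-\gamma}$ against $q^2/n$, up to logarithms. This leads to the exponents
$$\beta=\frac1{2+\gamma}=\frac{5+2\sqrt2}{17}\approx0.4605,\qquad\kappa=\gamma\beta=1-2\beta=\frac{7-4\sqrt2}{17}\approx0.0790.$$

**Theorem 3.** *Suppose that (A1)–(A3) hold with $\tau>0$ and $\rho_n\equiv1$. Let $\delta>0$.*

*(a) If $\lambda=1$ and $D_n\le n^{-\kappa-\delta}$, then $P(\hat k=k)\to1$.*

*(b) If $\lambda=1$ and $D_n\ge n^{-\kappa+\delta}$, then $\log\hat k/\log n\to\beta$ in probability.*

*(c) If $0\le\lambda<1$, then $\log\hat k/\log n\to1/2$ in probability.*

For $\lambda>1$ the estimator stays bounded in probability. With unequal communities, however, it blows up as $\lambda$ decreases to one. The rate is the same in dense and sparse networks.

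**Corollary 1.** *Suppose that (A1)–(A3) hold with $\tau>0$, and that $\liminf D_n>0$. For every $\delta>0$ there is $\lambda_0>1$ such that, for each fixed $\lambda\in(1,\lambda_0)$, w.h.p.*
$$\left|\frac{\log\hat k}{\log\{1/(\lambda-1)\}}-(3+2\sqrt2)\right|\le\delta.$$

## 5 Extension to unrestricted assignments

Theorem 1 already covers $\tau=0$. A weaker form of Theorem 2 also holds there, and it suffices to decide when the original criterion with its default tuning is consistent.

**Theorem 4.** *Suppose that (A1)–(A3) hold with $\tau=0$.*

*(a) W.h.p., $\Delta_q\ge c/q-Cq^2\log n/n$ for all $k<q\le q_n$.*

*(b) Let $\lambda=1$. If $D_n=O(\log n/n)$, then $P(\hat k=k)\to1$. If $\liminf D_n>0$, then $\hat k\to\infty$ in probability.*

Suppose, for example, that the labels are drawn independently from a fixed positive probability vector. Then $D_n=O_p(1/n)$ if the vector is uniform, and $D_n$ has a positive limit otherwise. Hence the CBIC with $\lambda=1$ is consistent if and only if the communities are equally likely.

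The size restriction cannot be dropped from Theorems 2 and 3. Singleton classes can exploit the discreteness of the edges and change the exponent.

**Proposition 4.** *Let $k=2$, $\pi=(2/3,1/3)$ and $\theta^*_{11}=\theta^*_{22}=1/2$, and fix $\theta^*_{12}\in(0,1)\setminus\{1/2\}$. If $\tau=0$ and $\lambda=1$, then $\log\hat k/\log n\to1/3$ in probability.*

## 6 Discussion

We have found the first three terms of the overfitted log-likelihood ratio. The first makes $\lambda=1$ critical, the second makes its consistency depend on balance, and the third determines how many communities are selected.

These results concern exact maximization over $z$, with $q$ allowed to be large. The experiments of Hu et al. (2020) use spectral labels and $q\le18$, so there is no conflict with the good performance they report. We do not expect the exponents to be visible at such sizes.

We have not treated growing $k$ or degree correction. For $\tau=0$, our bounds place the exponent of the deficit only between $\gamma$ and $1$. Proposition 4 relies on edge probabilities equal to $1/2$, and we do not know whether $\gamma$ remains the exponent for unrestricted assignments in sparse networks.

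## 7 Appendix

Write $d=n\rho_n$, $P_{\theta,z}=f(\cdot|\theta,z)$, $P_y=P_{\theta^*,y}$ and $P=P_{z^*}$. Throughout, $n$ is large, and $o(\cdot)$ terms are uniform in $q\le q_n$. Note that $q_n\le\sqrt d$ and $q_n^2\log n=o(n)$.

Let $\Gamma_q$ be the set of symmetric $q\times q$ matrices whose entries are fractions in $[0,1]$ with denominator at most $n^2/2$. It contains a maximizer of $f(A|\cdot,z)$ for every $A$ and $z$, and $|\Gamma_q|\le n^{4q^2}$. Define
$$W(\theta,z)=\log\frac{P_{\theta,z}(A)}{P(A)},\qquad\mathcal H(\theta,z)=\sum_{i<j}\Big(\sqrt{\theta_{z_iz_j}}-\sqrt{\theta^*_{z^*_iz^*_j}}\Big)^2.$$
Markov's inequality applied to $e^{W/2}$ gives
$$P\{W(\theta,z)\ge w\}\le e^{-w/2-\mathcal H(\theta,z)/2}.\tag{7.1}$$

### 7.1 Proofs for Propositions 1–3

Let $\chi(z)$ be the largest number of disjoint pairs $\{i,i'\}$ with $z_i=z_{i'}$ and $z^*_i\ne z^*_{i'}$.

**Lemma 1.** *For all $\theta$ and $z\in[q]^n$, $\mathcal H(\theta,z)\ge cd\chi(z)$. Moreover, there is a map $h:[q]\to[k]$ with $h(z_i)=z_i^*$ for all but at most $2\chi(z)$ nodes.*

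*Proof.* For each such pair, (A2) gives a community $a$ with $\theta^*_{z_i^*a}\ne\theta^*_{z^*_{i'}a}$. For each $j\ne i,i'$ in that community, the fitted probabilities of $ij$ and $i'j$ are equal. These two node pairs therefore contribute at least $c\rho_n$ to $\mathcal H$. There are at least $cn$ choices of $j$, and no node pair is counted more than twice.

After a maximum family of disjoint pairs is removed, each fitted class lies within one true community. This defines $h$. ∎

*Proof of Proposition 1.* If $q<k$, then $h$ misses a community. Hence $\chi(z)\ge cn$ and $\mathcal H\ge cnd$. Apply (7.1) with $w=-cnd/2$ and take a union bound over the $e^{O(n)}$ pairs $(\theta,z)\in\Gamma_q\times[q]^n$. ∎

*Proof of Proposition 2.* At most $k!\,n^{Cj}$ assignments in $[k]^n$ have $\chi(z)=j$. Indeed, if $2j<C_1n/k$ then $h$ is a bijection, and otherwise $k^n\le n^{Cj}$. Since $d/\log n\to\infty$, uniformly in $\theta$,
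$$\sum_{z\in[k]^n:\,\chi(z)\ge1}e^{-\mathcal H(\theta,z)/2}\to0.\tag{7.2}$$
Thus $P(L_{k,k}\ge w)\le Cn^{4k^2}e^{-w/2}$. Also $L_{k,k}\ge0$, because $z^*\in Z_k$. ∎

Let $\mathcal Y$ be the set of assignments obtained from $z^*$ by permuting nodes, so that $|\mathcal Y|\ge(n+1)^{-k}e^{nH(\pi)}$. For $y\in\mathcal Y$, let $G_y$ be the event that $P_y(A)>P_{y'}(A)$ for every $y'\in[k]^n$ that is not a relabeling of $y$. By (7.1) and (7.2), $P(G_{z^*})\to1$. Every graph belongs to at most $k!$ of the events $G_y$.

*Proof of Proposition 3.* Let $Z\subset[q]^n$ be invariant under node permutations, and put $\hat f(A)=\max_{z\in Z}\sup_\theta f(A|\theta,z)$. The maximized Bernoulli likelihoods of all binary strings of length $m$ sum to at most $2\sqrt{m+1}$ (Willems et al., 1995). Applying this to each of the $N_q$ blocks and using the AM–GM inequality gives
$$\sum_A\hat f(A)\le|Z|(3n/q)^{N_q}.$$
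By symmetry, for $T>0$,
$$P\{G_{z^*},\ \hat f(A)\ge TP(A)\}=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}P_y\{G_y,\ \hat f(A)\ge TP_y(A)\}\le\frac{k!\,|Z|(3n/q)^{N_q}}{T|\mathcal Y|}.\tag{7.3}$$
Take $Z=Z_q$, choose $T$ to make the bound $n^{-2}$, and sum over $q\le n$. ∎

### 7.2 Proofs for Theorem 1

We first solve a Gaussian problem and then embed it in a block model. We may assume that $\epsilon$ is small.

Let $r_0$ be a large constant, $r\ge r_0$, $m\ge r^2$ and $b=\sqrt{2\log r}$. Let $\mathcal B$ be the set of $z\in[r]^m$ whose class sizes all lie in $[m/(2r),2m/r]$. With independent standard normal variables $g_{ij}(u,v)$, define
$$X(z)=m^{-1/2}\sum_{i,j=1}^mg_{ij}(z_i,z_j),\qquad z\in[r]^m.$$
Then $EX(z)X(z')=mt(z,z')^2$, where $t(z,z')$ is the fraction of coordinates on which $z$ and $z'$ agree.

**Lemma 2.** $E\max_{z\in\mathcal B}X(z)\ge m(b-r^{-\gamma+2\epsilon})$.

*Proof.* We apply the second moment method to solutions with small clusters, an idea used by Coja-Oghlan and Zdeborová (2012). Set
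$$s_0=r^{-\gamma+\epsilon},\qquad b_0=b\sqrt{1-2s_0},\qquad F=r^me^{-mb_0^2/2}=r^{2s_0m}.$$
Since $\sqrt2-1=\sqrt\gamma$, there is a constant $s_1\in(0,1/2)$ such that, for large $r$,
$$b_0\sqrt{2-s}-b\ge b\sqrt{\gamma-\epsilon/2}\qquad(0\le s\le s_1).\tag{7.4}$$
Call $z$ *isolated* if $X(z)\in[mb_0,mb_0+1]$ and $X(z')<mb_0$ for all $z'$ whose Hamming distance from $z$ lies in $[s_0m,s_1m]$. Let $I$ be the number of isolated $z\in[r]^m$.

*First moment.* Condition on $X(z)=x\in[mb_0,mb_0+1]$. Fix $S\subset[m]$ of size $sm$ with $s_0\le s\le s_1$, and put $v=s(2-s)$. Let $X_S$ be the part of the sum defining $X$ in which $i\in S$ or $j\in S$. If $z'$ differs from $z$ exactly on $S$, then
$$X(z')=x-X_S(z)+X_S(z').$$
Conditionally, $X_S(z)\sim N(vx,mv(1-v))$. The variables $X_S(z')$ are $N(0,mv)$, and their family is independent of $X_S(z)$.

Put $y_0=mb\sqrt{sv}$ and $\mu=b_0-b\sqrt{s/v}$, so that $0\le\mu\le y_0/(mv)$. A union bound over at most $r^{sm}$ choices of $z'$ gives, for $y\ge y_0$,
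$$P\{\max_{z'}X_S(z')\ge y\}\le e^{-(y^2-y_0^2)/(2mv)}\le e^{-\mu(y-y_0)}.$$
The final bound holds trivially for $y<y_0$. Hence the conditional probability that some such $z'$ has $X(z')\ge mb_0$ is at most
$$E\big[e^{-\mu(X_S(z)-1-y_0)}\,\big|\,X(z)=x\big]\le e^{\mu-mv\mu^2/2}\le e^br^{-(\gamma-\epsilon/2)sm},$$
by (7.4). There are at most $(e/s_0)^{sm}$ sets $S$ of size $sm$. So $z$ fails to be isolated with conditional probability at most $e^b\sum_{j\ge1}(er^{-\epsilon/2})^j\le1/2$. It follows that
$$EI\ge\tfrac12r^m(2\pi m)^{-1/2}e^{-(mb_0+1)^2/(2m)}\ge F/m.$$

*Second moment.* A Hamming ball of radius $s_0m$ has at most $(er/s_0)^{s_0m}\le F$ points. Pairs at distance below $s_0m$ thus contribute at most $F\,EI$ to $EI^2$. Pairs at distance in $[s_0m,s_1m]$ contribute nothing.

For a pair with agreement $t$, we have $P\{X(z)+X(z')\ge2mb_0\}\le e^{-mb_0^2/(1+t^2)}$. All pairs with this agreement therefore contribute at most
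$$F^2\binom m{tm}r^{-mt(1-t)^2/(1+t^2)}.$$
For $t\le1/4$, the factor after $F^2$ is at most $\{e/(t\sqrt r)\}^{tm}\le e^{m/\sqrt r}$. For $1/4\le t\le1-s_1$, it is at most $2^mr^{-ms_1^2/8}\le1$. Consequently,
$$P(\max X\ge mb_0)\ge\frac{(EI)^2}{EI^2}\ge\frac{e^{-m/\sqrt r}}{3m^3}\ge e^{-2m/\sqrt r}.$$
Gaussian concentration gives $P(\max X\ge E\max X+y)\le e^{-y^2/(2m)}$ for $y\ge0$. Therefore $E\max X\ge mb_0-2mr^{-1/4}$.

*Class sizes.* The law of $X$ is invariant under separate permutations of the labels at each coordinate. Its maximizer is thus uniform on $[r]^m$, and lies outside $\mathcal B$ with probability at most $2re^{-r/8}$. By Cauchy–Schwarz, restricting the maximum to $\mathcal B$ costs at most $Cmb\sqrt r\,e^{-r/16}$ in expectation. The lemma follows because $b_0\ge b-2bs_0$ and $\gamma<1/4$. ∎

The next lemma shows that a single block pattern reproduces the covariance of $X$.

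**Lemma 3.** *There is a symmetric matrix $B\in\{-1,1\}^{r\times r}$ such that, for all $z,z'\in\mathcal B$,*
$$\Big|\frac1{m^2}\sum_{i,j=1}^mB_{z_iz_j}B_{z'_iz'_j}-t(z,z')^2\Big|\le C\sqrt{\frac{\log r}r}.$$

*Proof.* Define the bilinear form
$$\Phi(M,M')=\sum_{u,u',v,v'}M_{uu'}M'_{vv'}\big(B_{uv}B_{u'v'}-\mathbf 1\{u=u',v=v'\}\big).$$
The quantity to bound is $|\Phi(M,M)|$ with $M_{uu'}=\#\{i:z_i=u,z'_i=u'\}/m$. The matrix $rM/2$ is doubly substochastic, so it is a convex combination of partial permutation matrices. It thus suffices to have $|\Phi|\le Cr^{3/2}\sqrt{\log r}$ on all pairs of partial permutation matrices.

Choose the entries $B_{uv}$, $u\le v$, as independent uniform signs, and fix such a pair. Only terms with $(u',v')=(v,u)$ can have nonzero mean, so $|E\Phi|\le r$. Changing one sign changes $\Phi$ by at most $8$. The bounded differences inequality gives $P(|\Phi|>r+y)\le2e^{-y^2/(32r^2)}$. A union bound over at most $(r+1)^{2r}$ pairs completes the proof. ∎

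**Lemma 4.** *Consider the subgraph on true community $a$, with $m=\pi_an$ nodes and edge probability $p=\theta^*_{aa}$. W.h.p., for every $r_0\le r\le q_n$, some $r$-block model with assignment in $\mathcal B$ has log-likelihood ratio at least $m(\log r-r^{-\gamma+3\epsilon})$ on this subgraph.*

*Proof.* Put
$$w_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}},\qquad Y(z)=\sqrt{\frac2m}\sum_{i<j}w_{ij}B_{z_iz_j},\qquad Y^*=\max_{z\in\mathcal B}Y(z).$$

Suppose first that the $w_{ij}$ are independent standard normal variables. By Lemma 3, the covariances of $Y$ and $X$ on $\mathcal B$ differ by at most $Cm\sqrt{\log r/r}$. If the increment variances of two centered Gaussian vectors of length $N$ differ by at most $\sigma$, their expected maxima differ by at most $\sqrt{\sigma\log N}$ (Chatterjee, 2005a). Here the difference is at most $Cmr^{-1/4}\log r$.

We return to the actual $w_{ij}$ by Lindeberg's method, as in Chatterjee (2005b). The function $\nu^{-1}\log\sum_{z\in\mathcal B}e^{\nu Y(z)}$ is within $m\nu^{-1}\log r$ of $Y^*$. Its third derivative in each $w_{ij}$ is bounded by $C\nu^2m^{-3/2}$, and $E|w_{ij}|^3\le C\rho_n^{-1/2}$. With $\nu=d^{1/6}$, replacing the variables one at a time changes $EY^*$ by at most
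$$Cm(\nu^{-1}\log r+\nu^2d^{-1/2})\le Cmr^{-1/3}\log r.$$

The Efron–Stein inequality gives $\operatorname{Var}Y^*\le m$. Hence $P(Y^*<EY^*-mr^{-1/4})\le\sqrt r/m$, and these bounds sum to $o(1)$ over $r\le\sqrt m$. By Lemma 2, w.h.p. for all $r$ in the stated range,
$$Y^*\ge m(b-Cr^{-\gamma+2\epsilon}).$$
Chebyshev's inequality also gives $\sum_{i<j}w_{ij}^2\le(1+d^{-1/2})m^2/2$ w.h.p.

Take $z$ attaining $Y^*$, and set $\theta_{uv}=p+b\sqrt{2p(1-p)/m}\,B_{uv}$. The likelihood ratio of the pair $ij$ is exactly $1+x_{ij}$, where
$$x_{ij}=b\sqrt{2/m}\,B_{z_iz_j}w_{ij},\qquad|x_{ij}|\le Cb/\sqrt d\le Cb/r.$$
In particular $\theta_{uv}\in(0,1)$. Since $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$, the log-likelihood ratio is at least
$$bY^*-\tfrac12mb^2(1+Cb/r)\ge m(\log r-r^{-\gamma+3\epsilon}).\qquad∎$$

*Proof of Theorem 1.* For bounded $q>k$, the set $Z_q$ contains a refinement of $z^*$. Then $L_{k,q}\ge0$, and the claim holds with a large $C$.

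For larger $q$, choose integers $r_a$ with $\sum_ar_a=q$ and $|r_a-\pi_aq|<1$. Split community $a$ into $r_a$ classes by Lemma 4, and keep the true probabilities between different communities. Every class has at least $n/(3q)$ nodes, so the assignment lies in $Z_q$. Thus
$$L_{k,q}/n\ge\sum_a\pi_a(\log r_a-r_a^{-\gamma+3\epsilon})\ge\log q-H(\pi)-Cq^{-\gamma+3\epsilon}.$$
Replace $\epsilon$ by $\epsilon/3$. ∎

### 7.3 Proofs for Theorem 2

We may assume that $\gamma+\epsilon<1/5$. Since $2(1-1/\sqrt2)^2=\gamma$, we can fix $\delta\in(0,1/4)$ so small that
$$(2+8\delta)(1-\omega)^2<\gamma+\epsilon,\qquad\text{where }\omega=\sqrt{\frac{1-\delta}{2+8\delta}}.\tag{7.5}$$
Let $q_0$ be a sufficiently large constant. Given $(\theta,z)$ and $h:[q]\to[k]$, write $n_u=n_u(z)$ and
$$p_{uv}=\theta^*_{h(u)h(v)},\qquad\mathcal E_u=\sum_vn_v\frac{(\theta_{uv}-p_{uv})^2}{p_{uv}(1-p_{uv})}.$$
Call $(\theta,z)\in\Gamma_q\times Z_q$ *regular* if, for some $h$,
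$$\sum_un_u\mathcal E_u\le K_qn\log q.\tag{7.6}$$
Here $K_q=4+8\delta$ for $q\ge q_0$, and $K_q$ is the constant $C_2$ chosen below for $q<q_0$. This definition does not involve $z^*$. Since $n_u\ge\tau n/q$, it implies that $\theta_{uv}=p_{uv}+o(\rho_n)$ for all $u,v$.

**Lemma 5.** *W.h.p., for all $k<q\le q_n$, every $(\theta,z)\in\Gamma_q\times Z_q$ with $W(\theta,z)\ge n\log\{q/(ek)\}$ is regular.*

*Proof.* There are at most $(eq)^n$ pairs. By (7.1) and a union bound, we may discard those with $\mathcal H>10n\log q$.

For the others, Lemma 1 gives $\chi(z)\le Cn\log q/d=o(n/q)$. With its map $h$, all but $o(n_u)$ nodes of class $u$ lie in community $h(u)$. Hence $(\sqrt{\theta_{uv}}-\sqrt{p_{uv}})^2\le Cq^2\log q/n=o(\rho_n)$. Writing $K=\mathrm{KL}(P_{\theta,z}\|P)$, Taylor expansion gives
$$\sum_un_u\mathcal E_u\le C\mathcal H\le C_2n\log q,\qquad K\ge\frac{1-o(1)}4\sum_un_u\mathcal E_u.$$
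The first bound settles the case $q<q_0$.

If $q\ge q_0$ and the pair is not regular, then $K\ge(1+3\delta/2)n\log q$. The summands of $W$ are uniformly bounded, so their second moments under $P_{\theta,z}$ sum to at most $CK$. For a small constant $s>0$,
$$E_Pe^{(1-s)W}=E_{\theta,z}e^{-sW}\le e^{-sK+Cs^2K}\le q^{-s(1+\delta)n}.$$
Thus $P[W\ge n\log\{q/(ek)\}]\le(ek)^nq^{-(1+s\delta)n}$. The union bound is $\sum_{q\ge q_0}(e^2kq^{-s\delta})^n$, which tends to zero if $q_0$ is large. ∎

We perturb the likelihood slightly to handle near ties. Let $\xi_{iu}$, for $i\le n$ and $u\le q_n$, be independent exponential variables with mean $\eta=d^{-1/8}$, independent of $A$. Define
$$\hat z_\theta=\arg\max_{z\in Z_q}\Big\{\log f(A|\theta,z)+\sum_i\xi_{iz_i}\Big\}.$$
The maximizer is almost surely unique whenever the maximum is finite. Probabilities below include the randomness of $\xi$.

**Lemma 6.** *For $k<q\le q_n$ and $\theta\in\Gamma_q$,*
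$$\sum_{z:\,(\theta,z)\text{ regular}}P_{\theta,z}(\hat z_\theta=z)\le2^{q+1}q^n\exp(-c_1nq^{-\gamma-\epsilon}),$$
*where $c_1\in(0,1)$ is a constant.*

*Proof.* Let $\delta_1=\min\{\delta/8,1/(2q_0)\}$. By Hoeffding's inequality, at most $2^qq^ne^{-n\delta_1^2/2}$ assignments violate
$$\sum_u|n_u/n-1/q|\le\delta_1.\tag{7.7}$$
It suffices to show that $P_{\theta,z}(\hat z_\theta=z)\le\exp(-cnq^{-\gamma-\epsilon})$ for each regular pair satisfying (7.7). Fix such a pair and its map $h$.

*Reduction to one node.* Let $U$ be the set of classes $u$ such that $n_u\ge n/(2q)$ and $\max_v|\theta_{uv}-p_{uv}|\le\eta\rho_n$. By (7.6), at most $Cq^2\log q/(d\eta^2)=o(q)$ classes fail the second requirement. Define laws on $\{0,1\}^n$ by
$$Q_u=\bigotimes_{j=1}^n\mathrm{Ber}(\theta_{uz_j}),\qquad R_a=\bigotimes_{j=1}^n\mathrm{Ber}(\theta^*_{a\,h(z_j)}).$$
Add independent dummy entries $A_{ii}\sim\mathrm{Ber}(\theta_{z_iz_i})$, so that row $A_i$ has law $Q_{z_i}$ under $P_{\theta,z}$.

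Let $u,v\in U$ with $h(u)=h(v)$. Moving a node $i$ from $u$ to $v$ keeps the assignment in $Z_q$. It changes the log-likelihood by $\log Q_v(A_i)-\log Q_u(A_i)$, apart from the contribution of the dummy entry. That contribution is at most $C_3\eta$ in absolute value, since $|\theta_{vu}-\theta_{uu}|\le2\eta\rho_n$.

For $u\in U$ and $x\in\{0,1\}^n$, let $\phi_u(x)$ be the probability over $\xi$ that
$$\log Q_u(x)+\xi_{1u}+C_3\eta\ge\log Q_v(x)+\xi_{1v}\quad\text{for all }v\in U\setminus\{u\}\text{ with }h(v)=h(u).$$
Put $e_u=E_{Q_u}(1-\phi_u)$.

Finner's (1992) inequality states that $E\prod_iF_i\le\prod_i(EF_i^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. Each edge enters two rows of $A$, and the rows of $\xi$ are independent. Therefore
$$P_{\theta,z}(\hat z_\theta=z)\le E_{\theta,z}\prod_{i:z_i\in U}\phi_{z_i}(A_i)\le\exp\Big(-\frac12\sum_{u\in U}n_ue_u\Big).\tag{7.8}$$

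*The case $q<q_0$.* Here $U=[q]$, and there are $u\ne v$ with $h(u)=h(v)$. The Laplace variable $\xi_{1u}-\xi_{1v}$ misses any given interval of length $2C_3\eta$ with probability at least $e^{-C_3}$. Hence $(1-\phi_u)+(1-\phi_v)\ge e^{-C_3}$ pointwise. Also $\mathrm{KL}(Q_u\|Q_v)\le C(\mathcal E_u+\mathcal E_v)\le C$, so
$$e_u+e_v\ge e^{-C_3}\sum_x\min\{Q_u(x),Q_v(x)\}\ge\tfrac12e^{-C_3-\mathrm{KL}(Q_u\|Q_v)}\ge c.$$
Thus (7.8) is at most $e^{-cn}$.

*The case $q\ge q_0$.* The exponential law satisfies $P(\xi_{1u}\ge y-C_3\eta)\le e^{C_3}P(\xi_{1u}\ge y)$ for all $y$. Without the term $C_3\eta$, the events defining the $\phi_u$ with a common value of $h(u)$ are almost surely disjoint. These $\phi_u$ therefore sum to at most $e^{C_3}$ pointwise, and
$$\sum_{u\in U}E_{R_{h(u)}}\phi_u\le ke^{C_3}.\tag{7.9}$$

Call $u\in U$ *weak* if
$$\mathcal E_u\le(4+16\delta)\log q\qquad\text{and}\qquad E_{R_{h(u)}}\phi_u\le\frac{16ke^{C_3}}{\delta q}.$$
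By (7.6) and Markov's inequality, the classes satisfying the first condition contain at least $\delta n$ nodes. By (7.7), classes smaller than $n/(2q)$ contain at most $\delta n/8$ nodes. By (7.9), at most $\delta q/16+o(q)$ further classes lie outside $U$ or fail the second condition, and by (7.7) they contain at most $\delta n/4$ nodes. So the weak classes contain at least $\delta n/2$ nodes.

For a weak class $u$, we use the change of measure behind the sphere-packing bound (Shannon et al., 1967). Let $R=R_{h(u)}$, and let $T$ be the product Bernoulli law with means $p_{uz_j}+\omega(\theta_{uz_j}-p_{uz_j})$. Under $T$, the variables $\log(T/R)$ and $\log(T/Q_u)$ have respective means
$$\{\omega^2+o(1)\}\mathcal E_u/2\qquad\text{and}\qquad\{(1-\omega)^2+o(1)\}\mathcal E_u/2,$$
and variances at most $C\log q$. By (7.5) and Chebyshev's inequality, for large $q_0$, the event
$$\{T/R\le q^{1-\delta/2},\quad T/Q_u\le q^{\gamma+\epsilon}\}$$
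has $T$-probability at least $3/4$. Integrating $\phi_u+(1-\phi_u)$ over this event gives
$$\tfrac34\le q^{1-\delta/2}E_R\phi_u+q^{\gamma+\epsilon}e_u\le\tfrac14+q^{\gamma+\epsilon}e_u.$$
Hence $\sum_{u\in U}n_ue_u\ge\delta nq^{-\gamma-\epsilon}/4$, and (7.8) completes the proof. ∎

*Proof of Theorem 2.* Put $\zeta=d^{-1/9}$, and note that $\zeta=o(q^{-1/5})$. Since $E\max_u\xi_{iu}\le\eta(1+\log q_n)$, w.h.p. $\sum_i\max_u\xi_{iu}\le n\zeta$. Set
$$g=\frac{c_1}2q^{-\gamma-\epsilon}-C_4q^2\frac{\log n}n,\qquad x=\log q-H(\pi)-g-\zeta.$$
Then $x\ge\log\{q/(ek)\}$.

Suppose that the bound on $\xi$ and the conclusion of Lemma 5 hold. If $\Delta_q\le g$, then there is a regular pair $(\theta,z)$ with $\hat z_\theta=z$ and $W(\theta,z)\ge nx$. Let $F_q$ be the event that such a pair exists.

Neither regularity nor $\hat z_\theta$ involves $z^*$. We may therefore average over $y\in\mathcal Y$ as in (7.3) and change measure, obtaining
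$$P(G_{z^*}\cap F_q)\le\frac{e^{-nx}}{|\mathcal Y|}\sum_{(\theta,z)\text{ regular}}\ \sum_{y\in\mathcal Y}P_{\theta,z}(G_y,\ \hat z_\theta=z).$$
Each graph lies in at most $k!$ of the $G_y$. By Lemma 6, the right side is at most
$$k!\,(n+1)^k\,n^{4q^2}\,2^{q+1}\exp\{n(g+\zeta-c_1q^{-\gamma-\epsilon})\},$$
which is at most $n^{-2}$ if $C_4$ is large. Sum over $q$ and use $P(G_{z^*})\to1$. ∎

### 7.4 Proof of Theorem 3

All bounds in the remaining proofs hold w.h.p. Propositions 1 and 2 exclude $\hat k<k$.

Let $\lambda=1$. Fix a small $s\in(0,\delta/3)$ and put $\epsilon=\gamma s/4$. Theorem 1, Theorem 2 and Proposition 3 give, respectively,
$$J(\lceil n^\beta\rceil)\le n^{-\kappa+\epsilon},$$
$$J(q)\ge n^{-\kappa+2\epsilon}\qquad(k<q\le n^{\beta-s}),$$
$$J(q)\ge q^2/n\qquad(q\ge n^{\beta-s}).$$
Hence $\min_{q>k}J(q)$ lies between $n^{-\kappa-2s}$ and $n^{-\kappa+\epsilon}$, and every minimizer lies in $[n^{\beta-s},n^{\beta+s}]$. Comparison with $J(k)=D_n+O(\log n/n)$ proves (a) and (b), since $s$ is arbitrarily small.

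Let $\lambda<1$. By Theorem 1, the objective in (2.1) is at most $1-(1-\lambda)(1/2-s)\log n$ at $q=\lceil n^{1/2-s}\rceil$. By Proposition 3, it is at least $-1-(1-\lambda)(1/2-2s)\log n$ for $q\le n^{1/2-2s}$, and it is positive for $q\ge n^{1/2+s}$. This proves (c). ∎

### 7.5 Proof of Corollary 1

Put $\nu=\lambda-1$ and $q_1=\lceil\nu^{-1/(\gamma-\epsilon)}\rceil$. By (2.1) and Theorem 1,
$$\nu\log\hat k+J(\hat k)\le\nu\log q_1+C\nu.$$
Proposition 3 gives $\min_qJ(q)\ge-o(1)$, so $\hat k\le Cq_1$. The display also gives $J(\hat k)\le C\nu\log(1/\nu)$. For small $\nu$ this excludes $\hat k\le k$, and Theorem 2 then yields $\hat k^{-\gamma-\epsilon}\le C\nu\log(1/\nu)$. Take $\epsilon$ and then $\nu$ small, and use $1/\gamma=3+2\sqrt2$. ∎

### 7.6 Proof of Theorem 4

(a) Theorem 2 covers the assignments whose classes all have at least $C_1n/(3q)$ nodes. By Chernoff's bound, the set $Z$ of remaining assignments has at most $q^{n+1}e^{-n/(8q)}$ elements. Apply (7.3) to $Z$, with $T$ chosen to make the bound $n^{-2}$, and sum over $q$.

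(b) Choose $q_n\le\log n$ such that $\log n=o(q_n^2\log q_n)$ and $q_n^2\log q_n=o(d)$. Use part (a) for $q\le q_n$ and Proposition 3 for $q>q_n$. Together they show that $(n/\log n)\min_{q>k}J(q)\to\infty$ in probability. With Propositions 1 and 2, this proves consistency when $D_n=O(\log n/n)$.

If $\liminf D_n>0$, then for each fixed $M$ the same results bound $\min_{q\le M}J(q)$ below by a positive constant. By Theorem 1, $J(q)$ is below this constant for some large fixed $q$. Hence $P(\hat k\le M)\to0$. ∎

### 7.7 Proof of Proposition 4

Choose $j+1$ nodes in the first community and $j$ in the second, and make each a singleton class. Classify every other node by its community and its pattern of edges to the chosen nodes of that community. This uses $q=3\cdot2^j+2j+1$ labels.

Fit those edges exactly with probabilities $0$ and $1$, and keep the true probabilities elsewhere. Each exactly fitted pair gains $\log2$, so
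$$L_{2,q}\ge n(j+2/3)\log2-Cj^2.$$
Since $H(\pi)=\log3-\frac23\log2$, we get $\Delta_q\le Cj2^{-j}+Cj^2/n$. Taking $2^j$ of order $n^{1/3}$ gives $J(q)\le Cn^{-1/3}\log n$.

For small $s>0$, Theorem 4(a) and Propositions 1–3 give $J(q)\ge cn^{-1/3+s}$ for every $q$ outside $[n^{1/3-s},n^{1/3+s}]$. The claim follows from (2.1). ∎
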